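# THE WORST-CASE COST OF MEMORY IN FATEMI'S CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fatemi's limited memory conjugate gradient methods compute their parameter from the last $m+1$ secant pairs by a weighted least squares problem. We determine how their worst-case iteration count depends on $m$ for $\mu$-strongly convex functions with $L$-Lipschitz gradient. Fix $\mu<L$ and Wolfe constants with $c_1<1/2$, let $m$ be large, and let the relative accuracy be $\varepsilon\le m^{-26}$. The two published algorithms need $\Theta(m^{4/3}\log(1/\varepsilon))$ iterations. Deleting a factor $m+1$ from one weight function preserves sufficient descent and lowers the count to $\Theta((m/\log m)\log(1/\varepsilon))$. If the auxiliary step estimate is continuous and bounded as in these algorithms, no weight function does better, even with exact line search. The lower bounds hold for condition numbers arbitrarily close to one.

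**Key words:** *conjugate gradient method, limited memory, worst-case complexity, lower bound, Wolfe line search*

**Mathematics Subject Classification:** *90C52, 65K05, 90C25, 90C60*

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal F(\mu,L),\tag{1.1}$$
where $\mathcal F(\mu,L)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $0<\mu<L$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{1.2}$$
with $g_k=\nabla f(x_k)$. We write $\kappa=L/\mu$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f(x_k)-\min f$. A step is *exact* if $g_{k+1}^Ts_k=0$. It is a *Wolfe step* if
$$f(x_{k+1})-f(x_k)\le c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\tag{1.3}$$
where $0<c_1<c_2<1$, and a *strong* Wolfe step if also $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

Fatemi [4] chose $\beta_k$ by balancing descent against conjugacy and orthogonality to the last $m+1$ steps, with a weight function $M$ controlling the balance. His class extends the methods of Dai and Liao [2] and of Hager and Zhang [7]. For two weights $M_1$ and $M_2$ he proved sufficient descent and, after truncation, global convergence. In his experiments, with $m\le5$, the performance improved as $m$ grew. We ask what the memory does to the guaranteed rate, and how much a better weight can achieve.

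We know of no earlier complexity bound for this class with $m\ge1$. For $m=0$ and exact steps it reduces to the Polak–Ribière–Polyak method. There, Das Gupta, Freund, Sun and Taylor [3] proved a one-step contraction that gives $O(\kappa^2\log(1/\varepsilon))$ iterations. For exact minimization over the last $m$ gradients and steps, Kuruzov, Dorofeev and Gasnikov [8] proved an asymptotic lower bound of order $(\kappa/m)\log(1/\varepsilon)$ when $\kappa\gg m^2$. They also showed that a window of order $\sqrt\kappa$ accelerates.

In Fatemi's class a long memory has the opposite effect. For fixed $\mu<L$ and $c_1<1/2$, large $m$ and $\varepsilon\le m^{-26}$, we find the following orders for the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$.

| Weight function | Steps | Order |
|---|---|---|
| $M_1$ or $M_2$ | Wolfe | $m^{4/3}\log(1/\varepsilon)$ |
| $M_3=(m+1)M_2$ | Wolfe | $(m/\log m)\log(1/\varepsilon)$ |
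| any, with a step estimate as in Remark 2.2 | exact | $(m/\log m)\log(1/\varepsilon)$ |

Our upper bound is explicit in $\kappa$ and holds for every $m$. For $m=0$ it improves the count obtained from [3] to $O(\kappa\log(1/\varepsilon))$.

The upper bound builds on the observation of Gilbert and Nocedal [5] that long search directions turn slowly. In the examples we prescribe the iterates and fit a function afterwards, as Powell did in [11]. The slow paths are related to his example for the Fletcher–Reeves method [10] and to the rotating trajectories of [6, 8].

Section 2 describes the class and introduces $M_3$. Section 3 proves the upper bound, Section 4 gives the matching examples, and Section 5 concludes.

## 2 The Limited Memory Class and Its Weight Functions

Let $I_k=\{\max(0,k-m),\dots,k\}$, $u_k=d_k/\|d_k\|$ and $p_k=y_k^Tu_k>0$. Put
$$T_k=\sum_{i\in I_k}\|y_i\|^2,\qquad B_k^2=\sum_{i\in I_k}(y_i^Tu_k)^2,\qquad R_k=\frac{T_k}{B_k^2}\ge1 .$$
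Formula (2.4) of [4], with weight $M$ and step estimate $t$, defines the number $\bar\beta_k$ given by
$$\bar\beta_k\|d_k\|B_k^2=\sum_{i\in I_k}(y_i^Tg_{k+1})(y_i^Tu_k)-\lambda_kT_k\,g_{k+1}^Tu_k-\tau_k\sum_{i\in I_k\setminus\{k\}}(s_i^Tg_{k+1})(y_i^Tu_k),\tag{2.1}$$
where
$$\tau_k=\frac t{1+t^2},\qquad \lambda_kT_k=\frac1{2M(1+t^2)}+\tau_ky_k^Ts_k .$$
The method uses $\beta_k=\max(\bar\beta_k,\chi_k)$, where $\chi_k=-\infty$ means no truncation.

A *rule* specifies $\lambda_k,\tau_k,\chi_k$ as functions of $s_0,\dots,s_k,g_0,\dots,g_{k+1}$. We call it *admissible* if the following hold for some $\gamma\ge0$ and $c\in(0,1)$ whenever $y_i^Ts_i>0$ for all $i\le k$.

(H1) $\tau_k\ge0$ and $\tau_k\sum_{i\in I_k\setminus\{k\}}\|s_i\|\le2\gamma p_k$.

(H2) $\lambda_k>0$ and $1/(4\lambda_k)+\gamma\le1-c$. In particular, $\lambda_k>1/4$.

(H3) $\chi_k\|d_k\|\le(1-c)\max(0,g_{k+1}^Tu_k)$.

(H4) $\lambda_k,\tau_k,\chi_k$ depend continuously on $g_{k+1}$.

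The truncations of Hager and Zhang [7] and of Dai and Kou [1] satisfy (H3) and (H4), after decreasing $c$ if necessary.

**Lemma 2.1.** *For an admissible rule, the last term of (2.1) has absolute value at most $\gamma B_k^2\|g_{k+1}\|$. Moreover,*
$$\big|\bar\beta_k\|d_k\|+\lambda_kR_k\,g_{k+1}^Tu_k\big|\le2\sqrt{R_k}\,\|g_{k+1}\|,\tag{2.2}$$
$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2,\qquad \|d_{k+1}\|\le3\sqrt{R_k}\,\|g_{k+1}\|+\lambda_kR_k|g_{k+1}^Tu_k|.\tag{2.3}$$

*Proof.* Write $g=g_{k+1}$ and $\xi=g^Tu_k$. The first claim follows from (H1), since $2p_k|y_i^Tu_k|\le B_k^2$ for $i\in I_k\setminus\{k\}$. By the Cauchy–Schwarz inequality, the first sum in (2.1) has absolute value at most $\sqrt{T_k}B_k\|g\|$. This gives (2.2).

If $\beta_k=\bar\beta_k$, the norm bound in (2.3) follows from (2.2), and
$$g^Td_{k+1}\le-(1-\gamma)\|g\|^2+\sqrt{R_k}\|g\||\xi|-\lambda_kR_k\xi^2\le-\Big(1-\gamma-\frac1{4\lambda_k}\Big)\|g\|^2 .$$
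Both inequalities in (2.3) also hold for $\beta_k=0$, and hence for $\bar\beta_k\le\beta_k\le0$. In the remaining case $0<\beta_k\|d_k\|\le(1-c)\xi$, and they are immediate. □

The two algorithms of [4] are admissible. The first has positive parameters with $\gamma_1/4+\gamma_1/(2\gamma_2)<1$ and uses
$$M_1=\frac{\gamma_1}{2zT_k},\qquad t=\frac{\gamma_1y_k^Ts_k}{zT_k},\qquad z=\max\Big(m+1,\ \frac{\gamma_2\|s_k\|\sum_{i\in I_k\setminus\{k\}}\|s_i\|}{T_k}\Big).$$
Thus $\lambda_k=z/\gamma_1$ and $\gamma=\gamma_1/(2\gamma_2)$. Since $\|s_i\|\le\|y_i\|/\mu$ and $\|s_k\|\sum_{i\ne k}\|s_i\|\le\frac{\sqrt m}2\sum_i\|s_i\|^2$, we have
$$\frac{m+1}{\gamma_1}\le\lambda_k\le\frac{m+1}{\gamma_1}\max\Big(1,\frac{\gamma_2}{4\mu^2}\Big).\tag{2.4}$$
The second has positive parameters with $\gamma_3+\gamma_4<1$ and uses
$$M_2=\frac{2\gamma_3}{(m+1)(1+t^2)T_k},\qquad t=\min\Big(\alpha_k,\ \frac{2\gamma_4p_k}{\sum_{i\in I_k}\|s_i\|}\Big).$$
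Thus $\gamma=\gamma_4$ and
$$\frac{m+1}{4\gamma_3}\le\lambda_k\le\frac{m+1}{4\gamma_3}+2\gamma_4.\tag{2.5}$$

Lemma 2.1 shows that descent does not require $\lambda_k$ to grow with $m$. We therefore define $M_3=(m+1)M_2$, with the same $t$. This rule has $1/(4\gamma_3)\le\lambda_k\le1/(4\gamma_3)+2\gamma_4$, and it keeps the descent constant $1-\gamma_3-\gamma_4$ of [4].

**Remark 2.2.** With exact steps the second term of (2.1) vanishes, so $M$ has no effect and $\lambda_k$ may be replaced by a large constant. Our results for exact steps therefore cover every weight $M\in(0,\infty]$, continuous or not. They require only that $\chi_k\le0$, that $\tau_k$ and $\chi_k$ be continuous, and that (H1) hold with $\gamma<1$.

## 3 Global Rate of Convergence

In this section $f\in\mathcal F(\mu,L)$, the rule is admissible, and every step is a Wolfe step or is exact. The letter $C$ denotes positive constants depending only on $c,c_1,c_2$.

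Since $p_k\ge(1-c_2)|g_k^Tu_k|$, Lemma 2.1 gives
$$\frac{\|g_k\|^2}{\|d_k\|}\le Cp_k,\qquad |g_{k+1}^Tu_k|\le\frac{p_k}{1-c_2}.\tag{3.1}$$
We also have
$$\|g_k\|^2\ge2\mu\Delta_k,\qquad \|y_k\|^2\le\frac{2L}{c_1}(\Delta_k-\Delta_{k+1}).\tag{3.2}$$
The first inequality follows from strong convexity. The second follows from
$$\|\nabla f(x')-\nabla f(x)\|^2\le2L\big(f(x')-f(x)-\nabla f(x)^T(x'-x)\big),$$
see [9, Theorem 2.1.5]. Take $(x,x')=(x_k,x_{k+1})$ for a Wolfe step and $(x,x')=(x_{k+1},x_k)$ for an exact one.

The next lemma shows that while the gradient changes little, the current direction cannot be nearly conjugate to the recent steps.

**Lemma 3.1.** *Let $i\in I_k$, let $h\ge k-i+1$ be an integer, and let $0<G\le\|g_j\|$ for $i\le j\le k$. Then*
$$\Big(\sum_{j=i}^kp_j^2\Big)^{1/2}\le B_k(1+w)^{2h},\qquad w=\frac CG\Big(\frac1h\sum_{j=i}^k\|y_j\|^2\Big)^{1/2}.$$

*Proof.* By (1.2), $u_l=-g_l/\|d_l\|+\vartheta u_{l-1}$ for some $\vartheta$ with $\big||\vartheta|-1\big|\le\|g_l\|/\|d_l\|$. Hence, by (3.1), for $i<l\le k$,
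$$\min_\pm\|u_l\pm u_{l-1}\|\le2\|g_l\|/\|d_l\|\le Cp_l/G .$$
Comparing $u_j$ with $\pm u_k$, we obtain
$$p_j\le|y_j^Tu_k|+w_j\sum_{l=j+1}^kp_l,\qquad w_j=C\|y_j\|/G.\tag{3.3}$$
Here $\sum_jw_j^2=hw^2$. Backward induction, followed by the arithmetic–geometric mean and Cauchy–Schwarz inequalities, gives
$$\sum_{j=i}^kp_j\le\prod_{j=i}^k(1+w_j)\sum_{j=i}^k|y_j^Tu_k|\le(1+w)^h\sqrt h\,B_k .$$
Insert this in (3.3) and take the Euclidean norm over $j$. The result is at most $B_k\big(1+hw(1+w)^h\big)\le B_k(1+w)^{2h}$. □

**Theorem 3.2.** *Let $\nu\ge1$ satisfy $\lambda_k|g_{k+1}^Tu_k|\le\nu p_k$ for all $k$, and put*
$$P=\kappa\big[(\nu(m+1))^{2/3}+\nu\big].$$
*Then, for all $K\ge1$,*
$$\Delta_K\le\Big(1+\frac{m+1}P\Big)^{-K/(C(m+1))}\Delta_0.\tag{3.4}$$

*Proof.* Assume $\Delta_K>0$ and put $\delta=K^{-1}\log(\Delta_0/\Delta_K)$. Since $\log(1+x)\le x$, the claim holds whenever $\delta\ge1/(CP)$. We may therefore assume $P\delta\le1$. Let
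$$\ell=\min\big(\lceil(\nu(m+1))^{1/3}\rceil,\ \lfloor m/2\rfloor+1\big).$$
Then
$$2\ell-2\le m,\qquad \kappa\ell^2\le4P,\qquad \nu\kappa(m+1)/\ell\le2P.\tag{3.5}$$
Since $\|y_0\|\ge p_0\ge(1-c_2)\|g_0\|$, (3.2) gives $\Delta_0-\Delta_1\ge\Delta_0/(C\kappa)$. If $K<2\ell$, this implies $\delta\ge1/(C\kappa\ell)\ge1/(CP)$. So let $K\ge2\ell$ and $b=\lfloor K/\ell\rfloor-1$. Then $b\ge1$ and $K\le3b\ell$.

**Part I. (Two consecutive blocks)** For $0\le a\le b$ let $S_a=\big(\sum_{j=a\ell}^{(a+1)\ell-1}p_j^2\big)^{1/2}$. Fix $a<b$ and put
$$G^2=2\mu\Delta_{(a+2)\ell},\qquad D_a'=\log\frac{\Delta_{a\ell}}{\Delta_{(a+2)\ell}},\qquad D_a=\log\frac{\Delta_{\max(0,a\ell-m)}}{\Delta_{(a+2)\ell}} .$$
Consider the $\ell$ indices $k$ with $(a+1)\ell\le k+1<(a+2)\ell$. By (3.2) and $e^x-1\le xe^x$,
$$\frac{T_k}{G^2}\le C\kappa D_ae^{D_a},\qquad \frac1{G^2}\sum_{j=a\ell}^k\|y_j\|^2\le C\kappa D_a'e^{D_a'} .$$
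Lemma 3.1 applies with $i=a\ell$ and $h=2\ell$. It gives
$$B_k\ge S_a/E_a,\qquad \log E_a=C\sqrt{\kappa\ell D_a'}+2\ell D_a' .$$
By (3.1) and (2.3),
$$1\le\frac{Cp_{k+1}\|d_{k+1}\|}{\|g_{k+1}\|^2}\le C\Big(\frac{\sqrt{T_k}}{B_kG}\,p_{k+1}+\frac{\nu T_k}{B_k^2G^2}\,p_kp_{k+1}\Big).$$
Over our indices, the mean of $p_{k+1}$ is at most $S_{a+1}/\sqrt\ell$, and the mean of $p_kp_{k+1}$ is at most $(S_a+S_{a+1})S_{a+1}/\ell$. Put $X=S_{a+1}/S_a$ and $V=E_a(\nu\kappa D_ae^{D_a}/\ell)^{1/2}$. Averaging gives
$$1\le C(VX+V^2X+V^2X^2),$$
and therefore $1/X\le C(V+V^2)$. With the increasing concave function $\phi(x)=\log(\sqrt x+x)$, this yields
$$\log\frac{S_a}{S_{a+1}}\le C+2\log E_a+D_a+\phi(\nu\kappa D_a/\ell).\tag{3.6}$$

**Part II. (Summation over the blocks)** Each iteration contributes to at most two of the $D_a'$ and at most $4(m+1)/\ell$ of the $D_a$. The means of $D_a'$ and $D_a$ over $0\le a<b$ are thus at most $6\ell\delta$ and $12(m+1)\delta$, respectively.

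By (3.2), $S_0^2\ge\mu\Delta_0/C$ and $S_b^2\le CL(\Delta_0-\Delta_K)\le CL\Delta_0K\delta$. Since $\log x\le x$, we get $b^{-1}\log(S_0/S_b)\ge-C\kappa\ell\delta$. Average (3.6), and apply Jensen's inequality and (3.5):
$$-\phi(24P\delta)\le C(1+P\delta)+12(m+1)\delta .$$
As $P\delta\le1$, this implies $P\delta\,e^{24(m+1)\delta}\ge1/C$ for some $C\ge1$. Using $e^{25x}\ge1+xe^{24x}$ with $x=(m+1)\delta$, we conclude that
$$25(m+1)\delta\ge\log\Big(1+\frac{m+1}{CP}\Big)\ge\frac1C\log\Big(1+\frac{m+1}P\Big).\qquad\square$$

By (3.1), we may take any $\nu\ge\max\big(1,\sup_k\lambda_k/(1-c_2)\big)$. For exact steps we may take $\nu=1$. Together with (2.4) and (2.5), this gives the following.

**Corollary 3.3.** *Let $0<\varepsilon\le1/2$. With $M_2$, or with $M_1$ and $\mu^2\ge\gamma_2/4$, the method reaches $\Delta_k\le\varepsilon\Delta_0$ within*
$$O\big(\kappa(m+1)^{4/3}\log(1/\varepsilon)\big)$$
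*iterations. With $M_3$, or with exact steps, it does so within*
$$O\Big(\frac{m+1}{\log\big(1+(m+1)^{1/3}/\kappa\big)}\,\log(1/\varepsilon)\Big)$$
*iterations. The constants depend only on $c,c_1,c_2$ and the $\gamma_i$. For $M_1$ and smaller $\mu$, the first bound holds with a constant that also depends on $\mu$.*

For $m=0$ both bounds are $O(\kappa\log(1/\varepsilon))$. Theorem 3.2 gives the same bound for the Hager–Zhang method with Wolfe steps, which is the case $m=0$, $\lambda_k=2$, $\tau_k=0$.

## 4 Lower Bounds

From now on $c_1<1/2$. The following lemma turns a list of points and gradients into a function.

**Lemma 4.1.** *Let $\eta>0$ be sufficiently small, depending only on $c_1,c_2$, and let $H$ be symmetric with $\|H-I\|\le\eta$. Suppose that $x_k\to0$, that the closed balls with centers $x_k$ and radii $\varrho_k\in(0,\|x_k\|/2]$ are disjoint, and that $\|g_k-Hx_k\|\le2\eta\varrho_k$. Then there is $f\in\mathcal F(1-C_0\eta,1+C_0\eta)$, with $C_0$ an absolute constant, such that*
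$$\min f=f(0)=0,\qquad f(x_k)=\tfrac12x_k^THx_k,\qquad\nabla f(x_k)=g_k .$$
*If $|g_{k+1}^Ts_k|\le\eta\|s_k\|^2$, then $s_k$ is a strong Wolfe step.*

*Proof.* Fix a smooth function $\Psi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Set
$$f(x)=\tfrac12x^THx+\sum_k\Psi(\|x-x_k\|/\varrho_k)\,(g_k-Hx_k)^T(x-x_k).$$
The summands have disjoint supports, which accumulate only at $0$. Away from $0$, the function $f$ is therefore smooth and $\|\nabla^2f-I\|\le C_0\eta$. Also $f(x)=O(\|x\|^2)$ and $\nabla f(x)=O(\|x\|)$. Hence $\nabla f(x)-x$ is $C_0\eta$-Lipschitz on the whole space and $\nabla f(0)=0$.

Under the last hypothesis, $-g_k^Ts_k=(1+O(\eta))\|s_k\|^2$ and $f(x_k)-f(x_{k+1})=(\frac12+O(\eta))\|s_k\|^2$. These give the strong Wolfe conditions. □

Running a rule on a positive multiple of $f$ is the same as running, on $f$, another admissible rule with the same $\lambda_k,\gamma,c$. So if $C_0\eta\le(L-\mu)/(L+\mu)$, multiplying by $(\mu+L)/2$ turns examples built from Lemma 4.1 into examples in $\mathcal F(\mu,L)$. We fix such an $\eta$, also smaller than an absolute constant that arises in the next proof.

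In the first example the direction turns by a small angle, about $\omega$, at each step. The path spreads over enough dimensions to make $R_k$ of order at least $m\omega$. Small line search errors can then keep the method on the path when $\lambda_kR_k\omega^2$ is large, and the relative progress per step is of order $\omega^2$.

**Theorem 4.2.** *There is $C_1=C_1(\kappa,c_1,c_2)$ with the following property. Let $m\ge C_1$ and $C_1\sqrt m\le\lambda\le m^2$. For every admissible rule with $\lambda_k\ge\lambda$ for $k>m$, there are $n\le9(m^2/\lambda)^{1/3}$, a function $f\in\mathcal F(\mu,L)$ on $\mathbb R^n$, and a run with strong Wolfe steps such that*
$$\Delta_k\ge m^{-12}\exp\big(-C_1k\,(\lambda m)^{-2/3}\big)\Delta_0\qquad\text{for all }k .$$

*Proof.* The constants in $O(\cdot)$ are absolute in this proof.

**Part I. (The path)** Put $q=\lceil100/\eta\rceil$, $J=2\lceil(m^2/\lambda)^{1/3}\rceil$ and $\omega=\pi qJ/m$. For $C_1$ large,
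$$1/m\le\omega\le4\pi q(\lambda m)^{-1/3}\le m^{-1/2},\qquad \lambda J\omega^2\ge\eta^{-2}.\tag{4.1}$$
For $1\le j\le J$ let $\omega_j=\omega+\pi j/m$, so that $\omega\le\omega_j\le(1+1/q)\omega$. Let $r=J^{-1}\sum_j\cos\omega_j$. Then $\omega^2/3\le1-r\le\omega^2$.

Identify $\mathbb R^{2J+1}$ with $\mathbb C^J\oplus\mathbb Re$, where $e$ is a unit vector orthogonal to $\mathbb C^J$. All inner products and transposes are real. On $\mathbb C^J$ define
$$U=\operatorname{diag}(\exp(\mathrm i\omega_j)),\qquad v=J^{-1/2}(1,\dots,1),\qquad H=\omega^{-2}(I-rU^T)(I-rU),$$
and let $He=e$. The eigenvalues of $H$ on $\mathbb C^J$ are $h_j=(\omega_j/\omega)^2+O(\omega^2)$. Thus $\|H-I\|\le\eta/40$ for large $m$.

Set $u_0=e$ and $u_k=U^{k-1}v$ for $k\ge1$, and define
$$s_0=m^6u_0,\qquad s_1=m^3u_1,\qquad s_k=r^{k-2}u_k\ \ (k\ge2),\qquad x_k=-\sum_{i\ge k}s_i .$$
Put $\bar g_0=-s_0$ and $\bar g_1=-s_1$. For $k\ge2$ we have $x_k=-(I-rU)^{-1}s_k$, so
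$$\bar g_k:=Hx_k=-\omega^{-2}\|s_k\|(u_k-ru_{k-1}),\qquad x_k^THx_k=\omega^{-2}\|s_k\|^2.\tag{4.2}$$
Since $u_k^Tu_{k-1}=r$ for $k\ge2$, we have $\|\bar g_k\|\le2\|s_k\|/\omega$ for these $k$, and $\bar g_k^Tu_{k-1}=0$ for all $k\ge1$.

For $k\ge2$ and $l\ge1$, $x_{k+l}-x_k=(r^lU^l-I)x_k$. If $l\omega\le1$, then $|1-r^l\exp(\mathrm il\omega_j)|\ge\sin(l\omega_j)\ge\omega/2$. Otherwise this modulus is at least $1-r^l\ge\omega/4$. By (4.2), it follows that $\|x_{k+l}-x_k\|\ge\|s_k\|/5$. Moreover, $\|x_k\|=O(m)$ for $k\ge2$, whereas $\|x_1\|\sim m^3$ and $\|x_0\|\sim m^6$. The radii $\varrho_k=\|s_k\|/20$ therefore meet the requirements of Lemma 4.1, and $\|\bar g_k-Hx_k\|\le\eta\varrho_k$ for all $k$.

Consequently, every choice of
$$g_0=\bar g_0,\qquad g_{k+1}=\bar g_{k+1}+\xi_ku_k,\qquad|\xi_k|\le\eta\varrho_{k+1},\tag{4.3}$$
is realized by a function for which all $s_k$ are strong Wolfe steps. For this function $\Delta_0\le m^{12}$ and $\Delta_k\ge r^{2k}\ge\exp(-4\omega^2k)$. By (4.1), this is the asserted bound. It remains to choose the $\xi_k$ so that the method follows the path.

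**Part II. (A bound for $R_k$)** The following estimates hold for every choice in (4.3).

For $1\le k\le m$ the window contains $y_0$, so $T_k\ge m^{12}/4$. Since $u_k\perp e$, we have $B_k^2=O(m^6)$.

For $k=m+1$ the window starts with $y_1$, so $T_k\ge m^6/4$. As $J$ is even, $u_1^Tu_{m+1}=J^{-1}\sum_j(-1)^{qJ+j}=0$. Hence $y_1^Tu_k=g_2^Tu_k=O(m)$ and $B_k^2=O(m^2)$.

For $k\ge m+2$ and $i\in I_k$,
$$y_i=Hs_i+\xi_iu_i-\xi_{i-1}u_{i-1},\qquad\|s_k\|\le\|s_i\|\le4\|s_k\| .$$
In particular, $T_k\ge m\|s_k\|^2/4$. For $0\le l\le m+1$, the numbers $u_{k-l}^Tu_k$ and $u_{k-l}^THu_k$ are the real parts of $J^{-1}\sum_ja_j\exp(\mathrm il\omega_j)$, with $a_j=1$ and $a_j=h_j$ respectively. The $\omega_j$ are distinct multiples of $\pi/m$ in $(0,\pi)$, so Parseval's identity gives
$$\sum_{l=0}^{2m-1}\Big|\frac1J\sum_ja_j\exp(\mathrm il\omega_j)\Big|^2=\frac{2m}{J^2}\sum_ja_j^2=O(m/J).$$
Thus $B_k^2=O(m\|s_k\|^2/J)$.

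We have shown that $R_k\ge c_0m^4$ for $1\le k\le m+1$ and $R_k\ge c_0J$ afterwards, with $c_0>0$ absolute. Take $\eta\le c_0/40$ and $m$ large. Then (4.1) and $\lambda_k>1/4$ give
$$\eta\lambda_k\omega^2R_k\ge40,\qquad\eta\lambda_k\omega\sqrt{R_k}\ge240\qquad(k\ge1).\tag{4.4}$$
For the second inequality with $k\ge m+2$, note that the square of its left side is at least $c_0\lambda$.

**Part III. (The choice of $\xi_k$)** Suppose that $d_k$ is a positive multiple of $u_k$, as it is for $k=0$. Put $F(\xi_k)=\beta_k\|d_k\|-\xi_k$. This function is continuous by (H4), and
$$d_{k+1}=-\bar g_{k+1}+F(\xi_k)u_k .$$

For $k=0$ we need $F=0$. Formula (2.1) gives
$$\bar\beta_0\|d_0\|-\xi_0=\frac{m^6}{m^6+\xi_0}-\lambda_0R_0\xi_0 .$$
Thus $F(0)>0$ and, using (H3), $F(\eta\varrho_1)\le0$. So $F$ has a zero in the permitted interval.

For $k\ge1$, (4.2) shows that we need $F=r\|s_{k+1}\|/\omega^2$. We have $\|g_{k+1}\|\le3\|s_{k+1}\|/\omega$, so (4.4) gives
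$$\lambda_kR_k\,\eta\varrho_{k+1}\ge2\sqrt{R_k}\,\|g_{k+1}\|+\|s_{k+1}\|/\omega^2 .$$
By (2.2) and (H3), $F(-\eta\varrho_{k+1})\ge\|s_{k+1}\|/\omega^2$ and $F(\eta\varrho_{k+1})\le0$. The intermediate value theorem supplies $\xi_k$, which completes the induction. □

The second example uses no line search errors. Old vectors $y_i$ are much longer than the current ones, so tiny components of the directions along them determine the value of (2.1).

**Theorem 4.3.** *There is $m_0=m_0(\kappa,c_1,c_2,\gamma)$ such that, for $m\ge m_0$ and every admissible rule, there are $f\in\mathcal F(\mu,L)$ on $\mathbb R^{12}$ and $x_0$ for which the run with exact steps satisfies*
$$\Delta_k\ge m^{-13(1+k/m)}\Delta_0\qquad\text{for all }k .$$
*All its steps are strong Wolfe steps, and all $\bar\beta_k$ are positive.*

*Proof.* The constants in $O(\cdot)$ may depend on $\eta$, and $m$ is large.

**Part I. (A reference path)** Put $N=m-1$, $\omega=1/m$, $\sigma=m^{-3}$ and $D=20/\eta$. In $\mathbb C$ let
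$$z_0=1-\mathrm iD,\qquad z_l=(e^{\mathrm i\omega}\cos\omega)^{l-1}\ \ (1\le l<N),\qquad z_N=0 .$$
The points $z_1,\dots,z_{N-1}$ have moduli in $[5/6,1]$ and mutual distances at least $1/(2m)$. For $1\le l<N$, the step $z_l-z_{l-1}$ is a positive multiple of $\mathrm iz_l$. For $1\le l\le N-2$, the step $z_{l+1}-z_l$ is a positive multiple of $(\mathrm i\cos\omega-\sin\omega)z_l$.

Split $\mathbb R^{12}$ into six orthogonal planes $W_j$, indexed modulo $6$, with isometries $E_j:\mathbb C\to W_j$. The first two steps and gradients are
$$s_0=-g_0=E_0D,\qquad g_1=-E_0\mathrm i,\qquad s_1=E_0(\mathrm i+1/D).$$
Write each $k\ge2$ as $k=2+(j-1)N+l$, with $j\ge1$ and $0\le l<N$. We call $j$ the *cycle* of $k$. Define
$$\bar s_k=\sigma^{2j}E_j(z_{l+1}-z_l),\qquad \bar g_k=\begin{cases}-\bar s_k,&l=0,\\ \sigma^{2j}E_jz_l,&l\ge1.\end{cases}$$
Let $\bar u_k=\bar s_k/\|\bar s_k\|$ and $\bar u_1=v_1=s_1/\|s_1\|$. Let $\Pi(v)$ be the orthogonal projector onto $v^\perp$. The description of the steps shows that $\bar g_k=-a_k\Pi(\bar u_{k-1})\bar u_k$, where $0<a_k=O(m\sigma^{2j})$.

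**Part II. (Perturbed paths)** Given complex numbers $\varphi_k,\psi_k$ of modulus one, put $\zeta_k=\sigma(E_{j-1}\varphi_k+E_{j-2}\psi_k)$ and
$$v_k=\begin{cases}\bar u_k+\zeta_k,&l<N-1,\\ \bar u_k+\sigma\bar u_{k-1}+\zeta_k,&l=N-1,\end{cases}\qquad s_k=\|\bar s_k\|v_k,\qquad g_k=-a_k\Pi(v_{k-1})v_k .$$
Let $x_k=-\sum_{i\ge k}s_i$ for all $k\ge0$. For every choice of the $\varphi_k,\psi_k$, we have $g_{k+1}^Ts_k=0$ for $k\ge0$, and
$$x_k=\sigma^{2j}\big(E_jz_l+O(\sigma)\big),\qquad g_k=\bar g_k+O(m\sigma^{2j+1})\qquad(k\ge2).\tag{4.5}$$

Take $\varrho_0=D/4$ and $\varrho_1=1/4$. For $k\ge2$, take $\varrho_k=D\sigma^{2j}/4$ if $l=0$ and $\varrho_k=\sigma^{2j}/(20m)$ otherwise. Count the indices $0,1$ as cycle $0$. The balls of cycle $j$ are disjoint and lie in the shell $\sigma^{2j}/2\le\|x\|\le2D\sigma^{2j}$, and different shells are disjoint. By (4.5) and the choice of $D$, $\|g_k-x_k\|\le\eta\varrho_k$.

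Thus Lemma 4.1 applies with $H=I$, and all steps are exact and strong Wolfe. We have $\Delta_0\le D^2$ and $\Delta_k\ge m^{-12j}/8$, where $j\le1+k/(m-1)$. This implies the asserted bound.

It remains to choose $\varphi_k,\psi_k$ successively so that the method produces $d_k=a_kv_k$ for $k\ge2$. The rule sees only steps and gradients, so the dependence of $x_0$ on later choices is harmless. By construction, if $d_k$ is a positive multiple of $v_k$, then
$$a_{k+1}v_{k+1}=-g_{k+1}+\beta_k^*d_k,$$
where $\beta_k^*$ has the sign of $v_{k+1}^Tv_k$. We will arrange that $\bar\beta_k=\beta_k^*>0$. The truncation is then inactive by (H3).

**Part III. (The start)** Formula (2.1) gives $\bar\beta_0=D^{-2}$, $d_1=s_1$ and $y_0^Td_1=0$. Hence $\bar\beta_1=\beta_1^*$ is equivalent to $y_1^Tv_2=0$. Now
$$y_1^Tv_2=g_2^Tv_2+\sigma\operatorname{Im}\varphi_2,\qquad 0<-g_2^Tv_2=O(m\sigma^2).$$
With $\psi_2=1$, there is therefore a solution $\varphi_2$ on the quarter circle from $1$ to $\mathrm i$. It satisfies $v_2^Tv_1>0$.

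**Part IV. (The general step)** Let $k\ge2$. For $\theta\in[0,\pi]$, set
$$\begin{aligned}&(\varphi_{k+1},\psi_{k+1})=e^{\mathrm i\theta}(\varphi_k,\psi_k)&&\text{if }l<N-1,\\&E_j\varphi_{k+1}=\bar u_k,\quad\psi_{k+1}=e^{\mathrm i\theta}\varphi_k&&\text{if }l=N-1.\end{aligned}$$
In every case $v_{k+1}^Tv_k\ge\sigma-2\sigma^2>0$. Write $\langle w,w'\rangle_k=\sum_{i\in I_k}(y_i^Tw)(y_i^Tw')$, with seminorm $|\cdot|_k$. The following three estimates are uniform in $\theta$.

(a) $|\zeta_k|_k\ge\sigma^{2j-1}/(4m)$. Indeed, $I_k$ contains the last two indices of cycle $j-1$. For $j\ge2$, the corresponding $y_i$ are within $O(m\sigma^{2j-1})$ of two orthogonal vectors in $W_{j-1}$, each of length at least $\sigma^{2j-2}/(2m)$. For $j=1$, use $y_0=E_0(D-\mathrm i)$ and $y_1=E_0\mathrm i+O(m\sigma^2)$.

(b) $|w|_k=O(m^{3/2}\sigma^{2j})$ for unit vectors $w\in W_j\oplus W_{j+1}$. Indeed, $I_k$ reaches back at most to the last index of cycle $j-2$. The gradients that it involves from cycles before $j$ lie in $W_{j-4}\oplus\dots\oplus W_{j-1}$ and are orthogonal to $w$. The others have norm $O(m\sigma^{2j})$.

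(c) If $l=N-1$, then $|w|_k=O(m^{3/2}\sigma^{2j-1})$ for unit vectors $w\in W_{j-2}$. Here only gradients of cycles $j-1,j,j+1$ are involved, and (4.5) bounds their components in $W_{j-2}$.

Take the upper sign for $\theta=0$ and the lower sign for $\theta=\pi$. By (b) and (c), both $v_k-\zeta_k$ and $v_{k+1}\mp\zeta_k$ have seminorm $O(m^{3/2}\sigma^{2j})$. By (a), this is $O(m^{-1/2})|\zeta_k|_k$. Therefore
$$\langle v_{k+1},v_k\rangle_k=\big(\pm1+O(m^{-1/2})\big)|v_k|_k^2 .$$
On the other hand, (2.1) and the first claim of Lemma 2.1 give
$$\Big|(\beta_k^*-\bar\beta_k)\|d_k\|-a_{k+1}\|v_k\|\frac{\langle v_{k+1},v_k\rangle_k}{|v_k|_k^2}\Big|\le\gamma\|g_{k+1}\|\le\gamma a_{k+1}\|v_{k+1}\| .$$
Since $\gamma<1$ and $\|v_k\|,\|v_{k+1}\|=1+O(\sigma)$, the continuous function $\beta_k^*-\bar\beta_k$ changes sign on $[0,\pi]$. Choosing $\theta$ at a zero completes the induction. □

Combining the bounds gives our main result.

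**Theorem 4.4.** *Fix $0<\mu<L$, Wolfe constants with $c_1<1/2$, and the constants $c,\gamma,\gamma_i$ of the rule. Let $\mathcal N(m,\varepsilon)$ be the largest number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$, over all dimensions, all $f\in\mathcal F(\mu,L)$, all starting points and all permitted steps. For sufficiently large $m$ and $0<\varepsilon\le m^{-26}$:*

(i) *with Wolfe steps and $M_1$ or $M_2$, $\mathcal N(m,\varepsilon)=\Theta\big(m^{4/3}\log(1/\varepsilon)\big)$;*

(ii) *with Wolfe steps, every admissible rule has $\mathcal N(m,\varepsilon)=\Omega\big((m/\log m)\log(1/\varepsilon)\big)$, and $M_3$ attains this order;*

(iii) *with exact steps, every admissible rule has $\mathcal N(m,\varepsilon)=\Theta\big((m/\log m)\log(1/\varepsilon)\big)$.*

*Proof.* The upper bounds are in Corollary 3.3. For the lower bound in (i), apply Theorem 4.2 with $\lambda=(m+1)/\gamma_1$ or $\lambda=(m+1)/(4\gamma_3)$. For (ii) and (iii), apply Theorem 4.3. The prefactors $m^{-12}$ and $m^{-13}$ are at least $\sqrt\varepsilon$, so they cost at most a factor of two. □

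The functions above were built for the method. For $M_1$ and $M_2$, a slowdown of order $m$ can occur on any strongly convex quadratic whose Hessian is not a multiple of the identity.

**Proposition 4.5.** *Let $f\in\mathcal F(\mu,L)$ be quadratic, and suppose that $g_0\neq0$ is not an eigenvector of its Hessian. Put $\eta_1=\min(c_2,1-2c_1,1/4)$. For an admissible rule with $\lambda_k\ge\lambda\ge80\kappa^2/\eta_1$ for all $k$, there are strong Wolfe steps such that*
$$\Delta_k\ge\Big(1-\frac{20\kappa}{\eta_1\lambda}\Big)^{k-1}\Delta_1>0\qquad(k\ge1).$$

*Proof.* Let $\omega^2=20/(\eta_1\lambda)$, so that $\kappa\omega\le1/2$. We choose the steps so that $-g_k^Tu_k=\omega\|g_k\|>0$ for $k\ge1$. This suffices, because then $\Delta_k-\Delta_{k+1}\le\omega^2\|g_k\|^2/(2\mu)\le\kappa\omega^2\Delta_k$.

Parametrize the $k$th step by $\xi=g_{k+1}^Tu_k$. Then $g_{k+1}$ is a $\kappa$-Lipschitz function of $\xi$. Its value $g^\circ$ at $\xi=0$ is nonzero: by hypothesis for $k=0$, and because $\|g^\circ-g_k\|\le\|g_k\|/2$ for $k\ge1$. In both cases
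$$\xi^*:=\eta_1\omega\|g^\circ\|/2\le\eta_1|g_k^Tu_k| .$$
Every $|\xi|\le\xi^*$ therefore gives a strong Wolfe step, with $\|g_{k+1}-g^\circ\|\le\|g^\circ\|/2$. Also $\lambda\xi^*=10\|g^\circ\|/\omega$.

At $\xi=-\xi^*$, (2.2) gives $\|d_{k+1}\|\ge\beta_k\|d_k\|\ge4\|g_{k+1}\|/\omega$. The cosine $-g_{k+1}^Tu_{k+1}/\|g_{k+1}\|$ is then at most $\omega/4+\eta_1\omega<\omega$. At $\xi=\xi^*$, (2.2) and (H3) give $\beta_k\|d_k\|\le\xi$. Hence $\beta_k\|d_k\|=\xi$ somewhere in between, and there the cosine is $(1-\xi^2/\|g_{k+1}\|^2)^{1/2}>\omega$. By continuity it takes the value $\omega$. □

## 5 Conclusions

For fixed $\mu<L$ and $c_1<1/2$, we have determined the order in $m$ of the worst-case iteration count of Fatemi's methods at high accuracy. The factor $m+1$ in the published weights is not needed for descent, and removing it improves the order from $m^{4/3}$ to $m/\log m$. No admissible rule improves on this order. These are worst-case statements for large $m$, and they do not conflict with the experiments in [4].

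Our upper bounds are explicit in $\kappa$, but we have not shown that they are sharp when $m$ and $\kappa$ grow together. We also do not know whether the exponent $4/3$ is attained on quadratic functions.
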